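# Model-Free Regulation of a Predator-Prey Age-Structured PDE when the Catch Cannot Be Sorted

Claude

*Autonomous unpublished manuscript*

**Abstract.** A net or a dilution pump that cannot separate predators from prey often comes with a sensor that cannot separate them either. We ask what a controller must know to regulate the age-structured predator-prey model of Veil et al. with positive harvesting, when the only measurement is one sum over both species and all ages, with unknown nonnegative weights.

We first consider static harvest rules that are positive, continuously differentiable, and of positive slope. Except in one borderline case, a scalar steady-state test decides whether such a rule globally stabilizes the full integro-partial differential equation (IPDE). We then prescribe the equilibrium harvesting rate $u^*$. A memoryless time-varying law that depends only on $u^*$ gives global convergence for every plant in which that equilibrium exists. No continuously differentiable, finite-dimensional, time-invariant controller gives both global convergence and local exponential stability for all these plants. A first-order time-invariant controller gives both once four scalar parameters of the plant are confined to a known compact set on which the equilibrium exists.

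## I. Introduction

Feedback laws for age-structured populations are usually built from fertility, mortality, and interaction kernels, and they act on separate measurements of each species. The operator of a bioreactor or a fishery may have none of this information. An optical density, or the weight of an unsorted catch per unit effort, is a single number to which every organism contributes with an unknown weight.

For a predator and its prey, this number is ambiguous. Heavier harvesting lowers the equilibrium predator density but raises the equilibrium prey density. The steady-state gain from harvest to measurement can therefore have either sign, and the undamped plant can be nonminimum phase. This paper asks whether the measurement suffices anyway, and how much of the model must be known to use it.

### A. Related Work: Population Control with Limited Information

For one species, Karafyllis and Krstić [2] achieve global stabilization by output feedback with little knowledge of the model. Veil, Krstić, Karafyllis, Diagne, and Sawodny [1] introduce the predator-prey problem considered here. Their model-based laws stabilize a reduced ordinary differential equation (ODE) globally and the IPDE regionally, and they regard global stability of the IPDE as unattainable. They also propose, without a stability proof, a law with one calibrated sensor per species. Model-based designs for larger networks appear in [3].

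The closest work on model uncertainty is [4], where the Lotka-Sharpe growth rates are approximated by a neural operator. It proves semi-global practical stability of the reduced ODE on sets where the input stays positive, and it illustrates an adaptive design. Both age profiles are measured. Krstić [5] constructs non-separable strict Lyapunov functions for known predator-prey ODEs using the predator-to-prey ratio. We use that coordinate too; it also appears in [1, Sec. III-A].

Biomass feedback has been studied for competing species in chemostats without age structure [6], [7]. We also borrow three general ideas: energy shaping with damping injection [8], vanishing damping [9], and the washout filter [10]. Time-varying damping in a Lotka-Volterra ODE is treated in [11].

### B. Contributions

All our results concern the full IPDE with one unsorted measurement.

1. Theorem 1 classifies the globally stabilizing $C^1$ rules of positive slope, up to one borderline case. In particular, a Monod rule whose ceiling is below both intrinsic growth rates is globally stabilizing for all kernels and all sensors (Corollary 1).
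2. Theorem 2 reaches the equilibrium of a prescribed harvesting rate $u^*$, assuming only that this equilibrium exists.
3. Theorem 3 shows that no $C^1$ finite-dimensional time-invariant controller does the same with local exponential stability.
4. Theorem 4 gives exponential convergence from all initial profiles with a time-invariant controller, given bounds on four scalars.

Compared with [4], the convergence is global and exact, and no kernel or growth rate is estimated.

*Organization.* Section II presents the model, and Section III treats static rules. Sections IV and V treat setpoint regulation without and with prior bounds. Section VI gives examples, and Section VII concludes.

*Notation.* The index $i$ ranges over $\{1,2\}$. For pairs of positive profiles, let
$$d(x,\bar x)=\max_{i,a}\,\bigl|\ln (x_i(a)/\bar x_i(a))\bigr|.$$
An equilibrium $\bar x$ is globally asymptotically stable (GAS) if all solutions satisfy $d(x(t),\bar x)\le\theta(d(x(0),\bar x),t)$ for one function $\theta\in\mathcal{KL}$. Local exponential stability (LES) also refers to $d$. The positive constants $c,C$ may change from line to line, and $C_R$ denotes a constant that is nondecreasing in $R$.

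## II. System Model

The prey $x_1$ and the predator $x_2$, of age $a\in[0,A]$, obey [1]
$$
\begin{aligned}
\partial_t x_1+\partial_a x_1&=-x_1\Big[\mu_1(a)+u(t)+\textstyle\int_0^A g_1x_2\,da\Big],\\
\partial_t x_2+\partial_a x_2&=-x_2\Big[\mu_2(a)+u(t)+\big(\textstyle\int_0^A g_2x_1\,da\big)^{-1}\Big],\\
x_i(0,t)&=\textstyle\int_0^A k_ix_i\,da .
\end{aligned}\tag{1}
$$
The kernels $\mu_i,k_i,g_i$ are continuous and nonnegative, with positive integrals. Initial profiles are positive, continuous, piecewise $C^1$, and satisfy the birth condition. The controller sees only
$$y(t)=\int_0^A\big(c_1(a)x_1(a,t)+c_2(a)x_2(a,t)\big)\,da,\tag{2}$$
where $c_1,c_2\ge0$ are continuous and not both identically zero.

### A. Steady-State Analysis

The intrinsic growth rate $\zeta_i$ is the real solution of the Lotka-Sharpe equation $\int_0^Ak_i(a)e^{-\int_0^a(\mu_i+\zeta_i)}da=1$. A *plant* is a system (1), (2) with $\zeta:=\min(\zeta_1,\zeta_2)>0$.

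Let $n_i$ be the multiple of $e^{-\int_0^a(\mu_i+\zeta_i)}$ for which $\int g_2n_1=\int g_1n_2=1$, and put $\alpha_i=\int c_in_i$. A constant input $u=w$ admits a positive equilibrium exactly when $w<\zeta$ [1, Prop. 1]. That equilibrium and its measurement are
$$x^w=\Big(\frac{n_1}{\zeta_2-w},\,(\zeta_1-w)n_2\Big),\qquad y^*(w)=\frac{\alpha_1}{\zeta_2-w}+\alpha_2(\zeta_1-w).\tag{3}$$
We use these formulas for negative $w$ as well, and write
$$b_i=\zeta_i-w,\qquad \eta^w=(-\ln b_2,\ \ln b_1).$$

### B. System Transformation

The next result is known. Our $\eta$ differs from that of [1] by a constant.

**Proposition 1** ([1, Sec. II-B], [2, Sec. 4]). *The solutions of (1) are*
$$x_i(a,t)=n_i(a)e^{\eta_i(t)}(1+\psi_i(t-a)),$$
*where $e^{\eta_i(0)}$ is a weighted mean of $x_i(\cdot,0)/n_i$. The function $\psi_i$ solves a linear integral delay equation that does not involve $u$. It stays between the extremes of its initial history, and*
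$$\max_{[t-A,t]}|\psi_i|\le M_0e^{-\sigma t}\max_{[-A,0]}|\psi_i|,$$
*with $M_0,\sigma>0$ depending only on the plant. Moreover,*
$$
\dot\eta_1=\zeta_1-u-e^{\eta_2+v_2},\qquad
\dot\eta_2=\zeta_2-u-e^{-\eta_1-v_1},\tag{4}
$$
*where $e^{v_i(t)}$ is a weighted mean of $1+\psi_i$ over $[t-A,t]$.*

In the same way, (2) becomes
$$y=e^{v_0}(\alpha_1e^{\eta_1}+\alpha_2e^{\eta_2}).$$
All three $|v_j(t)|$ are at most $\varepsilon(t):=\max_{i,a}|\ln(1+\psi_i(t-a))|$, and $d(x(t),x^w)\le|\eta(t)-\eta^w|+\varepsilon(t)$ for every $w$. If $d(x(0),x^w)\le R$ for a fixed reference value $w$, Proposition 1 gives
$$|\eta(0)-\eta^w|\le2R,\qquad \varepsilon(t)\le\min\{2R,\ C_RRe^{-\sigma t}\}.\tag{5}$$

The *reduced system* is the case $v_j\equiv0$. It describes the solutions of (1) whose initial profiles are multiples of $n_i$. Its linearization at $\eta^w$, from $u$ to $\ln y$, has the transfer function
$$-\frac{p-z_0}{p^2+b_1b_2},\qquad z_0=b_1b_2\,(\ln y^*)'(w).\tag{6}$$

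With $P=e^{-\eta_1}$, $Y=e^{\eta_2}$, $\tilde P=e^{-v_1}P$, and $\tilde Y=e^{v_2}Y$, system (4) reads
$$\dot P=P(\tilde Y-\zeta_1+u),\qquad \dot Y=Y(\zeta_2-u-\tilde P).\tag{7}$$

**Lemma 1** (A priori bounds). *Let $u$ be bounded.*

*(a) On an interval of length $T$, $|\eta|$ is bounded in terms of $T$, its initial size, and bounds on $u$ and $\varepsilon$. In particular, solutions exist for all $t\ge0$.*

*(b) If $0\le u\le\zeta_1+\ell y$ for a constant $\ell\ge0$, then $P(t)+Y(t)\le C_R(1+t)$.*

*Proof.* (a) Both $\dot\eta_i$ are bounded above. The resulting upper bound on $\eta_2$ bounds $\dot\eta_1$ below. The resulting lower bound on $\eta_1$ then bounds $\dot\eta_2$ below.

(b) Let $\vartheta=e^{2R}$ and $\Theta=\vartheta^2(1+\ell\alpha_2)$. Since $(u-\zeta_1)P\le\ell\vartheta(\alpha_1+\alpha_2YP)$, we have
$$\tfrac{d}{dt}(P+\Theta Y)\le\Theta\zeta_2Y+\ell\vartheta\alpha_1 .$$
Integrating the first equation in (4) gives $\int_0^tY\le\vartheta\,(\zeta_1t+\eta_1(0)+\ln P(t))$. Hence $P+\Theta Y\le C_R(1+t+\ln^+P)$, which implies the claim. ∎

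## III. Stabilization with Static Harvest Rules

A *rule* is a feedback $u=\rho(y)$, where $\rho:(0,\infty)\to(0,\infty)$ is $C^1$ and $\rho'>0$. Define
$$\Lambda(w)=\rho(y^*(w)),\qquad \Lambda_\infty=\lim_{w\uparrow\zeta}\Lambda(w)\in[0,\infty].$$
The closed-loop equilibria are the profiles $x^w$ with $\Lambda(w)=w$.

### A. A Lyapunov Function for Every Rule

Harvesting moves $\eta$ along $(1,1)$, and every sensor is increasing in that direction. We choose coordinates that reflect this. Let $r=\eta_1-\eta_2$, and define $w(r)<\zeta$ by $b_1b_2=e^{-r}$. Then $w(\cdot)$ is an increasing diffeomorphism from $\mathbb R$ onto $(-\infty,\zeta)$, and each point has a unique representation
$$\eta=\eta^{w(r)}+s\,(1,1).$$
In these coordinates $Y=b_1e^s$, $P=b_2e^{-s}$, and $y=e^{s+v_0}y^*(w)$. The function
$$D:=Y-P-\zeta_1+\zeta_2=b_1(e^s-1)+b_2(1-e^{-s})$$
has the sign of $s$. We add a function of $r$ to Volterra's first integral $H$:
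$$H=P+\zeta_2\eta_1+Y-\zeta_1\eta_2,\qquad V=H-\int_0^r\Lambda(w(\xi))\,d\xi.\tag{8}$$

**Lemma 2.** *We have*
$$V=b_1(e^s-1-s)+b_2(e^{-s}-1+s)+\Pi(r),\qquad \Pi'(r)=w-\Lambda(w).\tag{9}$$
*Along the reduced system with $u=\rho(y)$,*
$$\dot V=-\big[\rho(e^sy^*(w))-\rho(y^*(w))\big]D\le0,\tag{10}$$
*with equality only at $s=0$.*

*Proof.* The first two terms of (9) equal $H(\eta)-H(\eta^w)$. Since $\nabla H(\eta^w)=(w,-w)$, we have $\frac{d}{dr}H(\eta^{w(r)})=w$, and (9) follows. For any input, the reduced system gives $\dot r=-D$ and $\dot H=-uD$. Thus $\dot V=-(u-\Lambda(w))D$. ∎

### B. Global Behavior of the IPDE

**Theorem 1.** *Consider any plant under any rule.*

*(a) If $\Lambda_\infty<\zeta$, every solution converges in $d$ to a single equilibrium $x^w$ with $\Lambda(w)=w$.*

*(b) If in addition $\Lambda$ has only one fixed point $u^*$, then $x^{u^*}$ is GAS. It is also LES if $\Lambda'(u^*)<1$.*

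*(c) If $\Lambda_\infty>\zeta$, there is a solution with $\max_a x_2(a,t)/x_1(a,t)\to0$.*

*Hence, when $\Lambda_\infty\ne\zeta$, the closed loop has a GAS equilibrium if and only if $\Lambda_\infty<\zeta$ and $\Lambda$ has exactly one fixed point.*

*Proof. Step 1: reduction to bounded rules.* Suppose that $\rho$ is unbounded, and fix $R$. The quantity $y_0=\alpha_1e^{\eta_1}+\alpha_2e^{\eta_2}$ decreases whenever $\rho(e^{-2R}y_0)>\max_i\zeta_i$. Thus $y\le C_R$, and the solutions are global. Choose a level above this bound at which $\rho>\max_i\zeta_i$, and modify $\rho$ beyond it to obtain a bounded rule. This changes neither these solutions, nor the fixed points, nor the sign of $\Lambda_\infty-\zeta$. For (a) and (b) we may therefore take $\rho$ bounded.

*Step 2: boundedness.* Let $\Lambda_\infty<\zeta$. Then $\rho(0^+)<\zeta_1$, so Lemma 1(b) applies. Along (4),
$$\dot V=-\big[\rho(e^{s+v_0}y^*)-\rho(y^*)\big]D+\nabla V\cdot(Y-\tilde Y,\ P-\tilde P),\tag{11}$$
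where $|\nabla V|\le C(1+P+Y)$. The first term can be positive only if $|s|\le\varepsilon$. In that case
$$|D|=|Y(1-e^{-s})+P(e^s-1)|\le C_R\,\varepsilon\,(P+Y).$$
Consequently $\dot V\le C_R(1+t)^2e^{-\sigma t}$, which is integrable.

Now $\Pi'\to-\infty$ as $r\to-\infty$, and $\Pi'\to\zeta-\Lambda_\infty>0$ as $r\to\infty$. By (9), $V$ is radially unbounded. So $\eta$ stays in a compact set that depends only on $R$, and $V(\eta(t))$ converges.

*Step 3: convergence.* Suppose that $\eta(t_n)\to\bar\eta$ with $t_n\to\infty$. Then $\eta(t_n+\cdot)$ converges, uniformly on bounded intervals, to the reduced solution starting at $\bar\eta$. Along that solution $V$ is constant. By (10), $s\equiv0$, and hence $\dot r\equiv0$. Every limit point is therefore an equilibrium, and $s(t)\to0$.

Suppose that $J=[\liminf r,\limsup r]$ has positive length. Then the reduced vector field vanishes on $J\times\{0\}$. On this segment, $\partial\dot s/\partial s$ equals the trace of the Jacobian, which is $-y^*\rho'(y^*)<0$. For large $t$, while $r\in J$, we get almost everywhere
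$$\tfrac{d}{dt}|s|\le-c|s|+C\varepsilon,\qquad|\dot r|\le C(|s|+\varepsilon).$$
On an interval $[t',t'']$ spent in $J$, the variation of $r$ is thus at most $C(|s(t')|+\int_{t'}^\infty\varepsilon)$. This tends to zero as $t'\to\infty$, although $r$ crosses the middle third of $J$ at arbitrarily late times. The contradiction proves (a).

*Step 4: stability.* If the fixed point is unique, the only equilibrium $\eta^{u^*}$ is the strict global minimizer of $V$. The reduced system is then GAS by the Barbashin-Krasovskii theorem.

Given $R$ and $\nu>0$, choose $T$ so that every reduced solution starting in the compact set of Step 2 is within $\nu/2$ of $\eta^{u^*}$ at time $T$. Comparing (4) with the reduced system on $[t-T,t]$ and using (5), we obtain $|\eta(t)-\eta^{u^*}|\le\nu$ for all $t\ge T'(R,\nu)$. For small $R$, continuous dependence gives the same bound on $[0,T'(1,\nu)]$. We have shown uniform boundedness, uniform attractivity, and stability, which together yield a $\mathcal{KL}$ estimate [12, Lemma 4.5].

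By (6), the characteristic polynomial of the reduced closed loop is
$$p^2+y^*\rho'(y^*)\,p+b_1b_2\,(1-\Lambda'(u^*)).$$
It is Hurwitz if $\Lambda'(u^*)<1$. LES then follows from (5) and variation of constants.

*Step 5: proof of (c).* Choose $r_0$ with $\Pi'\le-c$ on $[r_0,\infty)$. Since $\Pi$ is bounded below on $(-\infty,r_0]$, we can start a reduced solution at a point where $V<\inf_{r\le r_0}\Pi$. By (9) and (10), $r(t)>r_0$ for all $t$.

If $r(t)$ did not tend to infinity, (9) would provide a limit point, and $V$ would have a finite limit. As in Step 3, the limit point would be an equilibrium with $r\ge r_0$, which contradicts $\Pi'<0$. Hence $x_2/x_1=e^{-r}n_2/n_1\to0$. ∎

**Corollary 1** (Monod rule). *Let $\bar u,K>0$. For every plant with $\zeta>\bar u$, the rule*
$$u=\frac{\bar u\,y}{K+y}\tag{12}$$
*produces an equilibrium that is GAS and LES. As $K$ ranges over $(0,\infty)$, the equilibrium harvesting rate takes each value in $(0,\bar u)$ exactly once.*

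*Proof.* Here $\Lambda_\infty\le\bar u<\zeta$, and all fixed points lie in $(0,\bar u)$. On that interval,
$$\Lambda(w)-w=\frac{w\,(\Gamma(w)-K)}{K+y^*(w)},\qquad
\Gamma(w)=\frac1w\Big[\alpha_1\frac{\bar u-w}{\zeta_2-w}+\alpha_2(\bar u-w)(\zeta_1-w)\Big].$$
The function $\Gamma$ decreases from $\infty$ to $0$ with $\Gamma'<0$. So there is exactly one fixed point, and $\Lambda'<1$ there. ∎

## IV. Setpoint Regulation without Prior Bounds

The equilibrium selected by (12) depends on the unknown plant. From now on we prescribe $u^*>0$ and seek convergence to $x^{u^*}$. The controller knows neither this profile nor its measurement $y^*(u^*)$.

### A. A Universal Law

**Theorem 2.** *Let $K(t)>0$ be $C^1$ and nonincreasing, with $K(t)\to0$ and $\int_0^\infty K=\infty$; for example, $K(t)=1/(1+t)$. Under the law*
$$u=\frac{u^*\,y}{K(t)+y}\in(0,u^*),\tag{13}$$
*every solution of every plant with $\zeta>u^*$ satisfies $d(x(t),x^{u^*})\to0$.*

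The hypothesis $\zeta>u^*$ cannot be weakened, since it is the condition for $x^{u^*}$ to exist.

*Proof.* Let $\rho_t$ be the rule (13) at time $t$, and let $V(t,\eta)$ be the corresponding function (8). Put $H^*=H-u^*r$. Since $0<\rho_t<u^*<\zeta$,
$$V\ge\min(H,H^*)\ge c\,(P+Y+|\eta|)-C.\tag{14}$$
The explicit time dependence contributes
$$\partial_tV=\dot K\int_0^r\frac{u^*\,y^*(w(\xi))}{\big(K+y^*(w(\xi))\big)^2}\,d\xi,$$
which is nonpositive for $r\ge0$.

For $\xi\le0$, both $b_i$ are comparable to $e^{-\xi/2}$, because their product is $e^{-\xi}$ and their difference is constant. Hence $y^*(w(\xi))\ge ce^{\xi/2}$. For $r<0$ this gives
$$\partial_tV\le C|\dot K|e^{-r/2}=C|\dot K|\sqrt{PY}.$$
Also, $|\rho_t(e^{v_0}y)-\rho_t(y)|\le u^*\varepsilon/4$ for all $y>0$. Combining these bounds with (11), (14), and Lemma 1(b), we find
$$\dot V\le-\Delta+C|\dot K|(V+C)+C_R(1+t)^2e^{-\sigma t},$$
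where $\Delta=[\rho_t(e^sy^*)-\rho_t(y^*)]D\ge0$. Since $\dot K$ is integrable, Gronwall's inequality shows that $\eta$ is bounded. It follows that $V$ converges and that $\int_0^\infty\Delta<\infty$.

On bounded sets, $\Delta\ge cK(t)s^2$, and $V-H^*\to0$ uniformly. Therefore
$$\int_0^\infty K(t)s(t)^2\,dt<\infty,\tag{15}$$
and $H^*(\eta(t))$ has a limit $H_\infty$. The function $H^*$ is strictly convex and radially unbounded, with minimizer $\eta^{u^*}$. It remains to exclude $H_\infty>\min H^*$.

In that case the compact level set $\{H^*=H_\infty\}$ contains no equilibrium of the reduced system with $u\equiv u^*$. A solution of that system with $s\equiv0$ on an interval is an equilibrium. By compactness, $\int_0^1s^2\,dt$ has a positive lower bound over its solutions starting on the level set.

Since $u(t)\to u^*$ and $\varepsilon(t)\to0$, continuous dependence gives $\int_n^{n+1}s^2\,dt\ge c$ for the actual solution and all large $n$. Then (15) implies $\sum_nK(n+1)<\infty$, contrary to $\int K=\infty$. ∎

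### B. An Obstruction for Time-Invariant Controllers

Consider controllers
$$\dot z=F(z,y),\qquad u=G(z,y),\tag{16}$$
where $z$ lies in an open subset of a Euclidean space and $F,G$ are $C^1$. Static laws are included.

**Theorem 3.** *Fix $u^*>0$. No controller (16) gives, for every plant with $\zeta>u^*$, a closed-loop equilibrium $(x^{u^*},z^*)$ that is both globally attractive and LES. This holds even if $z^*$ may depend on the plant.*

*Proof.* Suppose that such a controller exists. For each $\lambda>0$, scaling $k_i$ and $c_i$ produces a plant with
$$\zeta_1=u^*+\lambda,\qquad\zeta_2=u^*+1/\lambda,\qquad\alpha_1=\alpha_2=1/(2\lambda).$$
All these plants have $y^*(u^*)=1$. Thus $(x^{u^*},z)$ is an equilibrium exactly when $F(z,1)=0$ and $G(z,1)=u^*$. Global attractivity forces these equations to have a single solution, so the linearized controller does not depend on $\lambda$.

Write its transfer function as $q_1/q_0$, where $q_0$ is the characteristic polynomial of $\partial_zF$ and $\deg q_1\le\deg q_0$. By (6), the reduced closed loop has the monic characteristic polynomial
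$$q_0(p)(p^2+1)+q_1(p)(p-z_0),\qquad z_0=\tfrac12(\lambda-1/\lambda).$$
LES requires this polynomial to be Hurwitz [12, Cor. 4.3], so its coefficients are positive for every $z_0\in\mathbb R$. They are affine in $z_0$, which forces $q_1=0$. But then $\pm\mathrm i$ are roots, a contradiction. ∎

## V. Exponential Regulation with Prior Bounds

Fix $0<\delta\le u^*$ and put $h(y)=y/(1+y)$. We use the controller
$$\boxed{\,u=\kappa+\delta h(y),\qquad\dot\kappa=\gamma(t)\,(u^*-u)\,}\tag{17}$$
with $\kappa(0)\in I:=[u^*-\delta,u^*]$ and a positive $C^1$ gain $\gamma$. For constant $\gamma$, this is a washout filter applied to $h(y)$. The interval $I$ is invariant, so $|u-u^*|<\delta$ and $u>0$. The equilibrium value of $\kappa$ is the unknown number $\kappa^*=u^*-\delta h(y^*(u^*))$.

**Theorem 4.** *Let $\mathcal P$ be a compact set of quadruples $(\zeta_1,\zeta_2,\alpha_1,\alpha_2)$ with $\alpha_i\ge0$, $\alpha_1+\alpha_2>0$, and $\zeta>u^*+\frac54\delta$. There is $\gamma_0=\gamma_0(\mathcal P,u^*,\delta)>0$ with the following property. Suppose that the quadruple of the plant lies in $\mathcal P$, and that*
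$$\gamma(t)\le\gamma_0,\qquad\big|\tfrac{d}{dt}\gamma(t)^{-1}\big|\le\gamma_0\qquad\text{for all large }t.$$
*Then every solution of (1), (2), (17) satisfies*
$$d(x(t),x^{u^*})+|\kappa(t)-\kappa^*|\le C_R\,R\,\exp\Big(-c\int_0^t\gamma\Big),\tag{18}$$
*where $R$ is the initial value of the left side. The constants depend on the plant and the controller, and $c$ does not depend on $R$.*

Any constant $\gamma\le\gamma_0$ thus gives a time-invariant controller with exponential convergence from all initial states. Alternatively, $\gamma(t)=(1+t)^{-1/2}$ needs no tuning. It gives the rate $e^{-c\sqrt t}$ for every plant with $\zeta>u^*+\frac54\delta$.

A time-scale argument alone would give only a semi-global result. Large predator-prey cycles have long periods, so $\kappa$ is not slow relative to them for any fixed $\gamma$. The next two lemmas show that large cycles shrink nevertheless.

### A. Contraction of Large Cycles

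**Lemma 3** (Mean harvest). *If $|\frac{d}{dt}\gamma^{-1}|\le\nu$ on $[t,t+T]$, then the mean $\bar u$ of $u$ over this interval satisfies*
$$\kappa(t)-2\delta\nu\le\bar u\le\kappa(t)+\delta+2\delta\nu .$$

*Proof.* Let $Z(\tau)=(\kappa(t)-\kappa(\tau))/\gamma(\tau)$. Then $Z(t)=0$ and $|\dot Z-(u-u^*)|\le\delta\nu$. Whenever $Z\ge0$, we have $u\le\kappa(t)+\delta$, and hence
$$\dot Z\le\kappa(t)+\delta-u^*+\delta\nu .$$
The right side is nonnegative, so it also bounds $Z(t+T)/T$. This gives the upper estimate, and the lower one is symmetric. ∎

**Lemma 4** (Absorbing set). *There are $\nu>0$ and a compact set $\mathcal C\subset\mathbb R^2$, depending only on $\mathcal P,u^*,\delta$, with the following property. If $\varepsilon$, $\gamma$, and $|\frac{d}{dt}\gamma^{-1}|$ are at most $\nu$ on $[t_*,\infty)$, then $\eta(t)\in\mathcal C$ for $t\ge t_*+T$, where $T$ is bounded in terms of $|\eta(t_*)|$.*

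*Proof. Step 1: rotation.* Choose $m,M>0$ with $m\le\zeta_i-w\le M$ on $\mathcal P$ whenever $|w-u^*|\le\delta$. Take $\nu\le\ln2$, and choose $L$ with $e^L\ge8M$ and $e^{-L}\le m/4$. Then
$$
\begin{aligned}
\eta_1\ge L&\ \Rightarrow\ \dot\eta_2\ge m/2, &\qquad \eta_2\ge L&\ \Rightarrow\ \dot\eta_1\le-Y/4,\\
\eta_1\le-L&\ \Rightarrow\ \dot\eta_2\le-P/4, &\qquad \eta_2\le-L&\ \Rightarrow\ \dot\eta_1\ge m/2 .
\end{aligned}\tag{19}
$$
The complement of the square $B=[-L,L]^2$ is covered by
$$
\begin{aligned}
Q_1&=\{\eta_1\ge L,\ \eta_2\le L\},&\qquad Q_2&=\{\eta_2\ge L,\ \eta_1\ge-L\},\\
Q_3&=\{\eta_1\le-L,\ \eta_2\ge-L\},&\qquad Q_4&=\{\eta_2\le-L,\ \eta_1\le L\}.
\end{aligned}
$$
By (19), a solution that avoids $B$ passes through these regions in cyclic order. The time spent in each is bounded in terms of $|\eta|$ at entry.

Let $\Sigma=\{(N,L):N\ge L\}$, and call a time a *visit* if $\eta\in B\cup\Sigma$ at that time. With Lemma 1(a), we find that every interval $[t+1,t+T]$ with $t\ge t_*$ contains a visit, for some $T$ bounded in terms of $|\eta(t)|$.

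*Step 2: one cycle.* We claim that there are $N_0>L$ and $\nu>0$ with the following property. If $\eta(t_0)=(N,L)$ with $N\ge N_0$, and the solution next meets $\Sigma$ at $(N',L)$ without meeting $B$, then
$$N'\le\Big(1-\frac{\delta}{4M}\Big)N.\tag{20}$$

It suffices to prove $N'/N\le1-\delta/(2M)+o(1)$ along any sequence of such cycles with $N\to\infty$, $\nu\to0$, and parameters in $\mathcal P$. Let $t_1,t_2,t_3,t_4$ be the successive times of entry into $Q_3,Q_4,Q_1,Q_2$. Put $E=Y(t_1)$ and $\kappa_1=\kappa(t_1)$, and note that $|\dot\kappa|\le\delta\nu$. Integrals below are taken over the phase under discussion.

*Predator boom, $[t_0,t_1]$.* Here $\dot\eta_1\le-2M$ and $P(t_1)=e^L$, so $\int P=O(1)$. By (7),
$$Y(t)\le CEe^{-m(t_1-t)}.\tag{21}$$
From (19), $\int Y\le4(N+L)$, and hence $E\le e^L+M\int Y=O(N)$. Evaluating (21) at $t_0$ gives $t_1-t_0=O(\ln N)$. Integrating $\dot\eta_1$ now gives $\int Y=(1+o(1))N$. From (21) we then obtain $E\ge cN$ and $\int|\kappa-\kappa_1|Y=o(N)$.

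We also have $\int(1-h(y))Y=o(N)$, for the following reasons.

- Times with $Y\le\sqrt N$ contribute $O(\sqrt N\ln N)$.
- Times with $\eta_1\le\frac12\ln N$ contribute $O(\ln N)$, because $Y\le-4\dot\eta_1$.
- At all other times $y\ge c\sqrt N$, so $1-h(y)=o(1)$.

Integrating $\dot Y\le(\zeta_2-u)Y$ therefore yields
$$E\le(\zeta_2-\kappa_1-\delta)N+o(N).\tag{22}$$

*Prey crash, $[t_1,t_2]$.* Here $YP\le-4\dot Y$, so $\int YP\le4E$. The sum $S=P+Y$ satisfies
$$\dot S=(\zeta_2-u)Y-(\zeta_1-u)P+(e^{v_2}-e^{-v_1})YP,$$
and the last term has $L^1$ norm $o(N)$. Thus, for $t\le\min(t_2,t_1+1)$,
$$S(t)=Ee^{O(t-t_1)}+o(N),$$
which is comparable to $N$. On this interval, $\frac{d}{dt}(\eta_1+\eta_2)\le2M-S/2\le-S/4$, while $|\eta_1+\eta_2|=O(\ln N)$. Hence $t_2-t_1=O(N^{-1}\ln N)$, and
$$P(t_2)=E+o(N),\qquad\kappa(t_2)=\kappa_1+o(1).\tag{23}$$

*Predator famine, $[t_2,t_3]$.* Here $\dot P\le-mP/2$, so $\int P=O(N)$ and $\int|\kappa-\kappa_1|P=o(N)$. Times with $P\le\sqrt N$ contribute $O(\sqrt N)$ to $\int P$ and to $\int YP$.

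On the initial subinterval where $P\ge\sqrt N$, we have $P\le-4\dot\eta_2$. On that subinterval, $\int YP=O(1)$, and times with $\eta_2\ge-\frac12\ln N$ contribute $O(\ln N)$ to $\int P$. At its remaining times, $y\le C/\sqrt N$. Thus $\int h(y)P$ and $\int YP$ are both $o(N)$. Integrating the equation for $P$ and using (23), we get
$$(\zeta_1-\kappa_1)\int_{t_2}^{t_3}P\le E+o(N).\tag{24}$$

*Recovery, $[t_3,t_4]$.* Here $\dot\eta_2\ge m/2$ and $Y(t_4)=e^L$, so $\int Y=O(1)$. By (7), $P(t)\le Ce^{-m(t-t_3)}$, and so $\int P=O(1)$.

*The return.* Let $\bar u$ be the mean of $u$ over $[t_2,t_4]$. Integrating (4) over this interval gives
$$(\zeta_2-\bar u)(t_4-t_2)=2L+\int_{t_2}^{t_4}\tilde P,\qquad N'\le(\zeta_1-\bar u)(t_4-t_2).$$
Together with (22) and (24), this implies
$$\frac{N'}{N}\le\Big(1-\frac{\bar u-\kappa_1}{\zeta_1-\kappa_1}\Big)\Big(1-\frac{\kappa_1+\delta-\bar u}{\zeta_2-\bar u}\Big)+o(1).$$
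By Lemma 3 and (23), both numerators are at least $-o(1)$. Their sum is $\delta$, the denominators lie in $[m,M]$, and both factors are positive. So the right side is at most $1-\delta/(2M)+o(1)$, which proves (20).

*Step 3: absorption.* Let $B_0=B\cup\{(N,L):L\le N\le N_0\}$. By Step 1 and (20), the solution reaches $B_0$ within a time bounded in terms of $|\eta(t_*)|$.

For a later time $t$, let $t'\le t$ be the last time at which $\eta\in B_0$. There is a visit in $[t'+1,t'+T_0]$, and $|\eta|\le N_1$ on $[t',t'+T_0]$, with $T_0,N_1$ independent of the solution. If $t>t'+T_0$, then (20) shows that all further visits up to $t$ occur at points $(N,L)$ with $N\le N_1$. By Step 1, the last visit up to $t$ precedes $t$ by a bounded time. Lemma 1(a) now bounds $|\eta(t)|$ independently of the solution. ∎

### B. Convergence to the Setpoint

Inside $\mathcal C$ we use the standard two-time-scale construction [12, Ch. 11].

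*Proof of Theorem 4.* Freeze $\kappa\in I$ and consider the rule $\kappa+\delta h$. Its map $\Lambda$ takes values in $(\kappa,\kappa+\delta)$. Since $yh'(y)\le\frac14$ and $(\ln y^*)'\le1/(\zeta_2-w)$,
$$\Lambda'(w)\le\frac{\delta}{4(\zeta_2-w)}<1\qquad\text{for }w\le u^*+\delta .$$
So $\Lambda$ has a unique fixed point $\omega(\kappa)$. It is smooth in $\kappa$, with $\omega'=1/(1-\Lambda')>0$ and $\omega(\kappa^*)=u^*$.

Let $f(\eta,\kappa)$ be the frozen reduced vector field and $\varphi_t$ its flow, and put $\tilde\eta=\eta-\eta^{\omega(\kappa)}$. By Theorem 1 and its proof, $\eta^{\omega(\kappa)}$ is GAS and has a Hurwitz Jacobian. Since $I\times\mathcal P$ is compact, a common local exponential estimate holds in neighborhoods of a common radius. By compactness and continuous dependence, all solutions starting in $\mathcal C$ enter these neighborhoods within a common time. Hence there is $T$ such that
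$$|\varphi_T(\eta,\kappa)-\eta^{\omega(\kappa)}|\le\tfrac12|\tilde\eta|\qquad\text{on }\mathcal C\times I\times\mathcal P.$$
The smooth function $W(\eta,\kappa)=\int_0^T|\varphi_t(\eta,\kappa)-\eta^{\omega(\kappa)}|^2dt$ then satisfies, uniformly on this set,
$$c|\tilde\eta|^2\le W\le C|\tilde\eta|^2,\qquad \partial_\eta W\cdot f\le-\tfrac34|\tilde\eta|^2,\qquad|\nabla_{\eta,\kappa}W|\le C|\tilde\eta| .$$

Take $\gamma_0\le\nu$, with $\nu$ from Lemma 4. By (5) and Lemmas 1(a) and 4, there is a time $T_R$ after which the gain conditions hold, $\varepsilon\le\nu$, and $\eta\in\mathcal C$. From then on,
$$\dot\eta=f(\eta,\kappa)+O(\varepsilon),\qquad u-u^*=\omega(\kappa)-\omega(\kappa^*)+O(|\tilde\eta|+\varepsilon).$$
With $\tilde\kappa=\kappa-\kappa^*$ and $U=W+\tilde\kappa^2$, we obtain
$$\dot U\le-\tfrac34|\tilde\eta|^2-c\gamma\tilde\kappa^2+C|\tilde\eta|\varepsilon+C\gamma(|\tilde\eta|+|\tilde\kappa|)(|\tilde\eta|+\varepsilon).$$
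The constants here depend only on $\mathcal P,u^*,\delta$. For sufficiently small $\gamma_0$, Young's inequality gives
$$\dot U\le-c_*\gamma U+C\varepsilon^2 .$$
Decrease $c_*$, if necessary, so that $c_*\gamma_0\le\sigma$. By (5),
$$U(t)\le\big(U(T_R)+C_RR^2\big)\exp\Big(-c_*\int_{T_R}^t\gamma\Big),\qquad t\ge T_R .$$
On $[0,T_R]$, Lemma 1(a) and Gronwall's inequality give $|\eta-\eta^{u^*}|+|\tilde\kappa|\le C_RR$. Finally, $\sqrt U$ is comparable to $|\eta-\eta^{u^*}|+|\tilde\kappa|$ on $\mathcal C\times I$. Adding the bound (5) on $\varepsilon$ yields (18) with $c=c_*/2$. ∎

## VI. Examples

*Proportional harvesting.* Let $u=\chi y$ with $\chi>0$, and suppose that the sensor detects prey, so that $\alpha_1>0$. If $\zeta_2\le\zeta_1$, then $\Lambda_\infty=\infty$. Otherwise $\Lambda_\infty=\chi\alpha_1/(\zeta_2-\zeta_1)$. Since $\Lambda$ is convex, $\Lambda_\infty<\zeta$ implies that its fixed point is unique. By Theorem 1, the closed loop has a GAS equilibrium if
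$$\chi\alpha_1<\zeta_1(\zeta_2-\zeta_1),$$
and has none if the strict inequality is reversed.

*The plant simulated in [1].* There $\zeta_1=\zeta_2\approx1.17$ and $u^*=0.15$. With a sensor that detects prey, no proportional rule is globally stabilizing, however small its gain. Every Monod rule with $\bar u\le1$ is globally stabilizing, for every sensor. The controller (17) with $\delta=0.15$ and $\gamma=(1+t)^{-1/2}$ reaches $x^{u^*}$ for this plant and, unchanged, for every plant with $\zeta>0.3375$.

## VII. Conclusion

Joint harvesting rescales both populations by a common factor, and every weighted count increases with that factor. For this reason one unsorted measurement suffices to regulate the predator-prey IPDE globally. Convergence to a prescribed harvesting rate requires only that its equilibrium exist. Exponential regulation by a smooth finite-dimensional time-invariant controller requires more information, and bounds on four scalars are enough.

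We have not decided the case $\Lambda_\infty=\zeta$ in Theorem 1, given a rate in Theorem 2, or computed $\gamma_0$ in Theorem 4. The function (8) also relies on there being exactly two species.
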